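# Guarding a Target Area from Cooperative Attackers That Can Leave the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Das, Shishika, and Bakolas describe the best straight-line play of cooperative attackers, captured in a fixed order by one faster defender, through a nonconvex program. We ask whether attackers that start in a plane of symmetry of the problem should stay in it. One attacker gains nothing by leaving, but two can reach a target that is safe from them in the plane. The extra dimension also removes the nonconvexity. Suppose that the proximity function belongs to a class that covers balls and convex cylinders, and that the agents start in the plane or on alternating sides of it. Then the program is equivalent to a convex one, for any number of attackers, speed ratios, and weights. Under a nondegeneracy condition, a tridiagonal matrix test characterizes its minimizers and decides whether leaving the plane is profitable. For cylinders, the convex program gives the Value of the game against a defender that observes velocities. Lastly, for a ball and initial positions in a plane through its center, computing the optimal value of the program to a prescribed number of digits takes polynomial time in three dimensions and is NP-hard in two.

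## I. Introduction

In a target guarding game, defenders try to intercept attackers before these come close to a protected area. Such games are often motivated by aerial vehicles, yet they are commonly analyzed in the plane. When all agents start at one altitude and the problem is symmetric about it, this looks like a harmless simplification.

The game with one attacker goes back to Isaacs [1] and is governed by a convex set, the Apollonius ball [2]. A survey of multiplayer variants is given in [3]. Less is known when one defender must capture several attackers in turn. Two cooperating attackers and a half-planar target are treated in [4]–[6], and attackers that do not cooperate in [7], [8]. With total capture time as the payoff, straight-line play of an evading team is studied in [9], [10].

The closest work is that of Lee, Das, Shishika, and Bakolas [11], who allow any number of heterogeneous attackers in $\mathbb R^n$. They obtain the capture points from a difference-of-convex program, called (P) below. They observe that its stationary points can be computed efficiently, whereas global minimizers can be hard to find or certify. They leave open the identification of the states with several minimizers.

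This paper asks whether optimal play from a planar state is planar. We are not aware of earlier work on this question. An out-of-plane optimum does appear in the active defense game of [12], but there the plane of the agents is not a plane of symmetry.

Our contributions are as follows. Items (i)–(iii) assume a proximity function as in Assumption 1, and initial positions in a hyperplane of symmetry or on alternating sides of it.

(i) Problem (P) becomes convex after a change of variables (Theorem 1).

(ii) At nondegenerate states, a tridiagonal test is necessary and sufficient for global optimality. The optimal capture points either all lie in the hyperplane or lie alternately above and below it (Theorem 2).

(iii) For cylindrical targets and a defender that observes velocities, the convex program solves the game itself, even when the minimizer is not unique (Theorem 3). Confining two attackers to the plane can change the winner (Example 1).

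(iv) For spheroidal targets and planar initial positions, we determine when (P) is solvable in polynomial time and when it is NP-hard. The ball is the boundary case (Theorem 4).

Two ideas are borrowed from other areas. Sign patterns are known to make convex relaxations of quadratic programs exact [13], [14], although the constraints of (P) are not quadratic. Our matrix test is an analogue of the stress matrix criterion for tensegrities [15].

Section II states the problem, and Section III treats one attacker. Section IV contains the main results, Section V gives two exact examples, and Section VI concludes.

## II. Problem Formulation

### A. Notation

We write $[m]=\{1,\dots,m\}$ and $\|\cdot\|$ for the Euclidean norm. Given a unit vector $\omega\in\mathbb R^n$, $n\ge2$, we let $\Pi=\omega^\perp$ and denote by $\pi$ the orthogonal projection onto $\Pi$. The *height* of a point $p$ is $\omega^\top p$.

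### B. Problem Statement

A defender $D$ and attackers $A_1,\dots,A_m$ start at $x_0$ and $x_1,\dots,x_m$, where $x_1\ne x_0$. They choose measurable velocities of norm at most $1$ and $\nu_i\in(0,1)$, respectively. The target is $\mathcal T=\{h\le0\}$, where $h$ is convex and $C^2$. Captures occur in the order of the indices, at the times $t_i=\inf\{t\ge t_{i-1}:x_D(t)=x_{A_i}(t)\}$ with $t_0=0$. The attackers minimize, and $D$ maximizes,
$$J=\sum\nolimits_{i=1}^m\theta_i\,h(x_{A_i}(t_i)),\qquad \theta_i\ge0,\quad\theta_m>0 .$$
The weights need not be normalized. Play continues if an attacker enters $\mathcal T$, and $J=-\infty$ if some capture never occurs.

A *plan* is a tuple $\mathbf p=(p_1,\dots,p_m)$ of capture points. Put $p_0=x_0$, $L_i=\|p_i-p_{i-1}\|$, and $T_i=L_1+\dots+L_i$. The program of [11] is
$$V=\min_{\mathbf p}\ f(\mathbf p),\quad f(\mathbf p)=\sum\nolimits_{i}\theta_ih(p_i),\qquad\text{s.t.}\quad \frac{\|p_i-x_i\|}{\nu_i}-T_i\le0,\quad i\in[m].\tag{P}$$
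The plan $p_i=x_i$ is feasible. Every feasible plan has $L_1>0$, and the triangle inequality gives
$$T_i\le\frac{2T_{i-1}+\|x_i-x_{i-1}\|}{1-\nu_i}.\tag{1}$$
Hence the feasible set is compact. "Minimizer" always means global minimizer.

**Assumption 1.** $h(p)=h_0(\pi p)+c\|p\|^2$, where $h_0$ is convex and $C^2$ on $\Pi$ and $c\ge0$.

The ball $h=\|p\|^2-r^2$ of [11] satisfies this for every $\omega$. The case $c=0$ is a vertical cylinder over a convex set, which includes a half-space bounded by a vertical wall.

**Definition 1.** The initial state is

- *alternating* if $\eta_i:=(-1)^i\omega^\top x_i\ge0$ for $i=0,\dots,m$;
- *flat* if all $\eta_i$ vanish;
- *nondegenerate* if $\nabla h(p_m)\ne0$ for every minimizer of (P).

Flat states are alternating. Nondegeneracy holds if $\mathcal T\neq\emptyset$ and all optimal capture points lie outside $\mathcal T$, which is the setting of [11]. At a flat state, $V_\Pi\ge V$ denotes the optimal value of (P) with all $p_i$ restricted to $\Pi$.

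**Problem 1.** Determine the flat states at which $V<V_\Pi$, the form of the optimal plans there, and the difficulty of computing the two values.

## III. Preliminary: Single-Attacker Game

Let $m=1$, let Assumption 1 hold, and let the state be flat. If $p=q+z\omega$ with $q\in\Pi$ is feasible, then
$$\|q-x_1\|^2+z^2\le\nu_1^2(\|q-x_0\|^2+z^2).$$
So $q$ is feasible too, and $h(q)\le h(p)$. Therefore $V=V_\Pi$ for one attacker.

We will also use the classical strategy of *parallel pursuit* [16]. Let $d=\|x_1-x_0\|$ and $\ell=(x_1-x_0)/d$. When the attacker has velocity $u(t)$, the defender uses $u(t)+\mu(t)\ell$, where $\mu(t)\ge1-\nu_1$ is the positive number that makes this a unit vector. The line of sight keeps its direction, and capture occurs at the time $\Delta$ with $\int_0^\Delta\mu=d$.

**Lemma 1.** Under parallel pursuit, the capture point $p$ satisfies
$$\Delta^2-\|p-x_0\|^2\le\nu_1^2\Delta^2-\|p-x_1\|^2 .$$

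*Proof.* Since $\|u+\mu\ell\|=1$, we have $\mu+2\ell^\top u\ge(1-\nu_1^2)/\mu$. By the Cauchy–Schwarz inequality, $\int_0^\Delta\mu^{-1}\ge\Delta^2/d$. Hence
$$\|p-x_0\|^2-\|p-x_1\|^2=d\int_0^\Delta(\mu+2\ell^\top u)\,dt\ge(1-\nu_1^2)\Delta^2.\qquad\blacksquare$$

## IV. Main Results

### A. Convex Reformulation

Call a plan *folded* if $p_i=q_i+(-1)^iy_i\omega$ with $q_i\in\Pi$ and $y_i\ge0$. At an alternating state, put $q_0=\pi x_0$ and $y_0=\eta_0$. A folded plan then has
$$\|p_i-x_i\|^2=\|q_i-\pi x_i\|^2+(y_i-\eta_i)^2,\qquad L_i^2=\|q_i-q_{i-1}\|^2+(y_i+y_{i-1})^2.\tag{2}$$
Any plan can be folded by reflecting some of its points in $\Pi$. Under Assumption 1 this preserves $f$. It increases no $\|p_i-x_i\|$ and decreases no $L_i$, so it also preserves feasibility.

We describe folded plans by the coordinates $q_i$ and $w_i=\|p_i\|^2$. These range over the convex set where $w_i\ge\|q_i\|^2$ for all $i$, and $y_i=(w_i-\|q_i\|^2)^{1/2}$.

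**Theorem 1.** Let Assumption 1 hold and let the state be alternating. Then each $G_i=\|p_i-x_i\|^2-\nu_i^2T_i^2$ is a convex function of $(\mathbf q,\mathbf w)$. Consequently, the feasible folded plans form a compact convex set $\mathcal K$ in these coordinates, and
$$V=\min_{(\mathbf q,\mathbf w)\in\mathcal K}\ \sum\nolimits_i\theta_i\big(h_0(q_i)+cw_i\big).\tag{C}$$

*Proof.* Take folded plans $\mathbf p,\mathbf p'$ and $s\in[0,1]$, and write $\langle F\rangle=(1-s)F(\mathbf p)+sF(\mathbf p')$. For vector-valued $F$,
$$\langle\|F\|^2\rangle=\|\langle F\rangle\|^2+s(1-s)\|F(\mathbf p)-F(\mathbf p')\|^2.\tag{3}$$
For $i=0,\dots,m$, define
$$Y_i=\Big(\sqrt{1-s}\,y_i,\ \sqrt s\,y_i',\ (-1)^i\sqrt{s(1-s)}\,(q_i-q_i')\Big).$$
Let $\bar{\mathbf p}$ be the folded plan with $\bar q_i=\langle q_i\rangle$ and $\bar y_i=\|Y_i\|$. For $i=0$ these formulas return $x_0$. By (3), $\|\bar p_i\|^2=\langle w_i\rangle$, so $\bar{\mathbf p}$ is the convex combination of the two plans in the new coordinates.

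We have $\|p_i-x_i\|^2=w_i-2q_i^\top x_i-2\eta_iy_i+\|x_i\|^2$. Since $\eta_i\ge0$ and $\bar y_i\ge\langle y_i\rangle$, it follows that
$$\|\bar p_i-x_i\|^2\le\langle\|p_i-x_i\|^2\rangle .$$
Next, (2), (3), and the triangle inequality give
$$\langle L_j^2\rangle=\|\bar q_j-\bar q_{j-1}\|^2+\|Y_j+Y_{j-1}\|^2\le\bar L_j^2 .$$
By Minkowski's inequality, $\bar T_i\ge\sum_{j\le i}\langle L_j^2\rangle^{1/2}\ge\langle T_i^2\rangle^{1/2}$. Hence $G_i(\bar{\mathbf p})\le\langle G_i\rangle$. Formula (C) follows by folding. $\blacksquare$

**Remark 1.** At a flat state, $\mathcal K$ has a semidefinite description with $O(m)$ small blocks. Introduce scalars $r_i,k_i$. Put $w_0=\|x_0\|^2$, $d_i=w_{i-1}+w_i-2r_i$, $\tau_0=0$, and $\tau_i=\tau_{i-1}+d_i+2k_i$. Impose
$$\begin{bmatrix}I&q_{i-1}&q_i\\ q_{i-1}^\top&w_{i-1}&r_i\\ q_i^\top&r_i&w_i\end{bmatrix}\succeq0,\qquad\begin{bmatrix}\tau_{i-1}&k_i\\k_i&d_i\end{bmatrix}\succeq0,\qquad w_i-2x_i^\top q_i+\|x_i\|^2\le\nu_i^2\tau_i .$$
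By Schur complements, the two blocks give $d_i\le L_i^2$ and $\tau_i\le T_i^2$, and all these bounds can be attained together.

### B. Characterization of the Minimizers

Call a feasible plan *stationary* if all $L_i>0$ and the Karush–Kuhn–Tucker conditions hold. That is, there are multipliers $\lambda_i\ge0$, vanishing on inactive constraints, such that
$$\theta_i\nabla h(p_i)+a_i(p_i-x_i)-b_i(p_i-p_{i-1})-b_{i+1}(p_i-p_{i+1})=0,\qquad i\in[m],\tag{4}$$
where
$$a_i=\frac{\lambda_i}{\nu_i^2T_i},\qquad b_i=\frac{\lambda_i+\dots+\lambda_m}{L_i},\qquad b_{m+1}=0 .$$
To such a plan we attach the symmetric tridiagonal $m\times m$ matrix $M$ with
$$M_{ii}=2c\theta_i+a_i-b_i-b_{i+1},\qquad M_{i,i+1}=b_{i+1}.$$
The next lemma applies at every state, alternating or not.

**Lemma 2.** Let $h-c\|\cdot\|^2$ be convex and let $\mathbf p$ be stationary. Every feasible $\mathbf p'$ satisfies
$$f(\mathbf p')-f(\mathbf p)\ge\tfrac12\sum\nolimits_{i,j}M_{ij}(p_i'-p_i)^\top(p_j'-p_j).\tag{5}$$
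In particular, $\mathbf p$ is a minimizer if $M\succeq0$, and the only one if $M\succ0$. Equality in (5) implies the following.

(a) If $\theta_i>0$, then $h-c\|\cdot\|^2$ is affine on the segment $[p_i,p_i']$.

(b) If $\lambda_i>0$, then constraint $i$ is active at $\mathbf p'$, and $(L_1',\dots,L_i')$ is proportional to $(L_1,\dots,L_i)$.

*Proof.* Feasibility and the Cauchy–Schwarz inequality give
$$\|p_i'-x_i\|^2/\nu_i^2\le T_i'^2\le T_i\sum\nolimits_{j\le i}L_j'^2/L_j .$$
Multiplying by $\lambda_i/(2T_i)$ and summing, we obtain
$$f(\mathbf p')\ge Q(\mathbf p'):=f(\mathbf p')+\tfrac12\sum\nolimits_ia_i\|p_i'-x_i\|^2-\tfrac12\sum\nolimits_jb_jL_j'^2 .$$
Equality holds at $\mathbf p'=\mathbf p$, and in general it requires (b).

The function $Q$ is the sum of the convex function $\sum_i\theta_i(h(p_i')-c\|p_i'\|^2)$ and a quadratic with Hessian $M\otimes I$. Also, $\nabla Q(\mathbf p)=0$ by (4). Bounding the convex part below by its tangent at $\mathbf p$ gives (5), and equality in that bound requires (a). $\blacksquare$

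**Theorem 2.** Let Assumption 1 hold and let the state be alternating and nondegenerate.

1. A plan is a minimizer of (P) if and only if it is stationary and $M\succeq0$.
2. In any minimizer, the heights of $p_1,\dots,p_m$ either all vanish, or are all nonzero and alternate in sign.
3. If $\eta_0+\eta_m>0$, the minimizer is unique.

*Proof.* Sufficiency in part 1 is Lemma 2. The last constraint is active at every minimizer, because $p_m$ enters no other constraint and $\nabla h(p_m)\neq0$. In Steps 1–3, $\mathbf p$ is a folded minimizer.

*Step 1: stationarity.* Suppose that $L_i=0$. Then $y_i=y_{i-1}=0$ by (2). Raise $y_i$ to a small $s>0$. Each $T_j$ with $j\ge i$ grows by at least $s$, while $f$ and $\|p_i-x_i\|^2$ grow by at most $O(s^2)$. The plan stays feasible, and $G_m\le s^2-2\nu_m^2T_ms$. We can therefore move $p_m$ along $-\nabla h(p_m)$ by a small fixed multiple of $s$. This lowers $f$ at first order in $s$, a contradiction. So all $L_i>0$.

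Constraint $i$ involves only $p_1,\dots,p_i$. When it is active, $p_i\ne x_i$, and its gradient in $p_i$ has norm at least $1/\nu_i-1>0$. The active gradients are thus linearly independent, and $\mathbf p$ is stationary. Equation (4) for $i=m$ forces $\lambda_m>0$. Hence $a_m,b_1,\dots,b_m>0$.

The inner product of (4) with $(-1)^i\omega$ reads
$$M_{ii}y_i=a_i\eta_i+b_iy_{i-1}+b_{i+1}y_{i+1}.\tag{6}$$
All terms on the right are nonnegative. So either $y_1,\dots,y_m$ are all positive, or they all vanish together with $\eta_0$ and every $a_i\eta_i$.

*Step 2: all $y_i>0$.* Substituting for $M_{ii}$ from (6) gives, for every $\xi\in\mathbb R^m$,
$$\xi^\top M\xi=\frac{b_1\eta_0}{y_1}\xi_1^2+\sum_{i=1}^m\frac{a_i\eta_i}{y_i}\xi_i^2+\sum_{i=2}^mb_iy_{i-1}y_i\Big(\frac{\xi_i}{y_i}+\frac{\xi_{i-1}}{y_{i-1}}\Big)^2.\tag{7}$$
Thus $M\succeq0$. If $\eta_0+\eta_m>0$, we are necessarily in this case, and (7) vanishes only at $\xi=0$. Part 3 follows from Lemma 2.

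*Step 3: all $y_i=0$.* We use the second-order necessary condition [17, Thm. 12.5]. At a local minimizer with independent active gradients, the Hessian of the Lagrangian is nonnegative on every critical direction. A direction is critical if each active constraint has nonpositive derivative along it, and zero derivative when its multiplier is positive.

Take the direction $(\xi_1\omega,\dots,\xi_m\omega)$ with $(-1)^i\xi_i\ge0$. Since $p_0,\dots,p_m\in\Pi$, an active constraint has derivative $-\eta_i|\xi_i|/(\nu_i^2T_i)\le0$. This is zero when $\lambda_i>0$, because $a_i\eta_i=0$. The direction is therefore critical, and with $\xi_0=0$ the condition reads
$$0\le\sum\nolimits_i\Big[(2c\theta_i+a_i)\xi_i^2-b_i(\xi_i-\xi_{i-1})^2\Big]=\xi^\top M\xi .$$
For arbitrary $\xi$, replacing $\xi_i$ by $(-1)^i|\xi_i|$ does not increase $\xi^\top M\xi$, since $M_{i,i+1}>0$. Hence $M\succeq0$.

*Step 4: arbitrary minimizers.* Let $\mathbf p'$ be any minimizer and let $\mathbf p$ be its fold. The last constraint is active at both, so folding lengthens no $L_i$. Consecutive heights of $\mathbf p'$ therefore have a nonpositive product. With Step 1, this proves part 2.

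It also shows that $\mathbf p'$ is $\mathbf p$ or the mirror image of $\mathbf p$. If $\mathbf p'\ne\mathbf p$, then (5) and (7) force $\eta_0=0$ and $a_i\eta_i=0$ for all $i$. Reflecting (4) then shows that $\mathbf p'$ is stationary with the same $M$. This completes part 1. $\blacksquare$

The multipliers are found from (4) by backward substitution. Given the gradients of $h$, the test in part 1 thus takes $O(mn)$ operations.

**Corollary 1.** Let Assumption 1 hold at a flat nondegenerate state, and let $\mathbf p$ be any plan in $\Pi$ attaining $V_\Pi$. Then $V=V_\Pi$ if and only if $\mathbf p$ is stationary with $M\succeq0$. Otherwise the minimizers come in mirror pairs, and each sends the attackers alternately above and below $\Pi$.

*Proof.* Apply parts 1 and 2 of Theorem 2 and the reflection symmetry. $\blacksquare$

**Corollary 2.** Let $h=\|p\|^2-r^2$ and $n>m$. Then (P) has a convex reformulation (C) at every state. At a nondegenerate state, it can have several minimizers only if $x_0,\dots,x_m$ are linearly dependent.

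*Proof.* If the $x_i$ are dependent, they lie in a hyperplane through the origin, and the state is flat for its normal $\omega$. If they are independent, some $\omega$ makes every $\eta_i$ positive. $\blacksquare$

**Remark 2.** One extra dimension is all that the attackers need. Conditions (4) and $M\succeq0$ are unchanged when $\mathbb R^n$ is embedded in a larger space and $h$ is extended by the same formula. By Lemma 2, the minimizers in Theorem 2 remain optimal there.

### C. Proof of Equilibrium for Cylindrical Targets

The identification of $V$ with the Value of the game in [11] assumes a unique minimizer. It therefore does not apply when $V<V_\Pi$, and we do not use it. For $c=0$ we give a direct argument.

*Sequential parallel pursuit* applies parallel pursuit to $A_i$ during $[t_{i-1},t_i]$, as in [9]. It uses the current velocity of $A_i$, which is more information than the state feedback of [11]. Let $\mathcal Q$ be the set of tuples $(\pi p_1,\dots,\pi p_m)$ of feasible plans. At an alternating state it is a linear image of $\mathcal K$, so it is convex. It plays the role of the Apollonius disk for the whole team.

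**Theorem 3.** Let Assumption 1 hold with $c=0$ and let the state be alternating.

1. The attackers have open-loop controls that ensure $J\le V$ against every defender control. Sequential parallel pursuit keeps the tuple of projected capture points in $\mathcal Q$, and so ensures $J\ge V$ against all attacker controls. Thus $V$ is the Value.
2. Suppose that the state is flat and nondegenerate and that all agents are confined to $\Pi$. If $V=V_\Pi$, the Value is still $V$. If $V<V_\Pi$, there is $\gamma>0$ such that sequential parallel pursuit ensures $J\ge V+\gamma$.

*Proof.* Fix a feasible plan. Let each $A_i$ run straight to $p_i$ at full speed and stop there, at the time $s_i=\|p_i-x_i\|/\nu_i\le T_i$. Assume inductively that $x_D(t_{i-1})=p_{i-1}$ and $t_{i-1}\ge T_{i-1}$. If $t_i<s_i$, then
$$T_i\le t_{i-1}+(t_i-t_{i-1})+\nu_i(s_i-t_i)<s_i,$$
which is impossible. So $A_i$, if captured at all, is captured at $p_i$, and $t_i\ge T_i$. Choosing a minimizer gives $J\le V$.

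Now let $D$ use sequential parallel pursuit against arbitrary controls. Denote the capture points by $p_i=q_i+z_i\omega$, with $p_0=x_0$. Put $\Delta_i=t_i-t_{i-1}$ and $E_i=\nu_i^2t_i^2-\|p_i-x_i\|^2\ge0$.

Let $\beta$ and $\beta'$ be the displacements of $A_i$ during $[0,t_{i-1}]$ and $[t_{i-1},t_i]$. Then $\|\beta\|\le\nu_it_{i-1}$ and $\|\beta'\|\le\nu_i\Delta_i$. Expanding the squares and applying Lemma 1 (trivial if $\Delta_i=0$) gives
$$E_i=\nu_i^2(t_{i-1}+\Delta_i)^2-\|\beta+\beta'\|^2\ge\nu_i^2\Delta_i^2-\|\beta'\|^2\ge\Delta_i^2-\|p_i-p_{i-1}\|^2.\tag{8}$$

We convert the unused range $E_i$ into height. Let $\hat{\mathbf p}$ be the folded plan with the same $q_i$ and with $y_i=(z_i^2+E_i)^{1/2}$. Since $y_i\ge|z_i|$, (2) and (8) give
$$\|\hat p_i-x_i\|^2\le\|p_i-x_i\|^2+E_i=\nu_i^2t_i^2,\qquad\hat L_i^2\ge\|p_i-p_{i-1}\|^2+E_i\ge\Delta_i^2 .$$
So $\hat T_i\ge t_i$, and $\hat{\mathbf p}$ is feasible. As $c=0$, we get $J=f(\hat{\mathbf p})\ge V$. This proves part 1.

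For part 2, note that parallel pursuit stays in $\Pi$ when the attackers do. If $V=V_\Pi$, the attackers use a minimizer in $\Pi$. If $V<V_\Pi$, then $m\ge2$ by Section III. In confined play $y_2^2=E_2$, so (2) and (8) give $\hat L_2^2\ge\Delta_2^2+y_1^2$. Hence
$$\|\hat p_m-x_m\|/\nu_m\le t_m\le\hat T_m-\hat L_2+(\hat L_2^2-y_1^2)^{1/2}.$$
The feasible folded plans that satisfy the outer inequality form a compact set. This set contains no minimizer, because a folded minimizer has $y_1>0$ and an active last constraint. The minimum of $f$ on it is therefore $V+\gamma$ for some $\gamma>0$. $\blacksquare$

### D. Computational Complexity

We now show that the spare dimension cannot be dispensed with. Write $p=(p_\parallel,p_\perp)\in\mathbb R^2\times\mathbb R^{n-2}$ and consider
$$h(p)=\|p_\parallel\|^2+\kappa\|p_\perp\|^2-4 .\tag{9}$$
For $n=2$ this is the disk simulated in [11]. For $n=3$ it is a cylinder if $\kappa=0$, a ball if $\kappa=1$, and a flattened spheroid if $\kappa>1$.

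**Theorem 4.** Fix $n\ge2$ and a rational $\kappa\ge0$. The input consists of $m$, rational speed ratios and weights, rational initial positions in $\mathbb R^2\times\{0\}$, and a rational $\varepsilon>0$, all in binary. The task is to compute $V$ for (9) to within $\varepsilon$.

1. If $n\ge3$ and $\kappa\le1$, this can be done in polynomial time.
2. If $n=2$ or $\kappa>1$, the task is NP-hard, even when all weights are positive and every feasible plan lies outside $\mathcal T$.

*Proof of part 1.* Let $\omega$ be the last coordinate vector. Assumption 1 holds with $c=\kappa$ and the state is flat, so (C) applies. We use the following result [18, Thm. 4.3.13]. A convex function can be weakly minimized over a convex body in oracle-polynomial time, given an inscribed ball with its center, a circumscribed ball, and a weak membership oracle.

By (1), $\mathcal K$ lies in a ball of radius $2^{\mathrm{poly}}$. Let $\rho=\frac14\|x_1-x_0\|\min_i\nu_i$. Any plan with all $\|p_i-x_i\|\le\rho$ has all $G_i\le-8\rho^2$. So $\mathcal K$ contains a ball of radius $2^{-\mathrm{poly}}$ about the rational point $q_i=x_i$, $w_i=\|x_i\|^2+\rho^2/2$.

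For weak membership, first check the circumscribed ball and the inequalities $w_i\ge\|q_i\|^2$ exactly. Then evaluate $G=\max_iG_i$ numerically. For any $\sigma\in(0,1)$, this certifies $G>0$ or $G\le8\rho^2\sigma$, in time polynomial in the input length and $\log(1/\sigma)$. In the second case, convexity shows that moving the fraction $\sigma$ of the way to the center reaches $\mathcal K$.

Lastly, the objective of (C) is $2^{\mathrm{poly}}$-Lipschitz near $\mathcal K$. Weak minimization with tolerance $\varepsilon2^{-\mathrm{poly}}$ therefore yields $V$ to within $\varepsilon$. $\blacksquare$

*Proof of part 2.* We reduce from the NP-complete problem PARTITION [19]. Given positive integers $k_1,\dots,k_N$ with sum $k$, it asks for signs $\chi_j$ with $\sum_j\chi_jk_j=0$. Put
$$\alpha=\min\Big\{\frac1{100Nk^3},\frac{\kappa-1}k\Big\},\qquad\delta_j=\alpha k_j,\qquad e_j=\tfrac35\delta_j .$$
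If $n=2$, omit the second entry of the minimum and all terms in $z$ below. Let $o_j=(8(-1)^j,15)$, so that $\|o_j\|=17$. Let $H\ge100N$ be an integer to be chosen, and let $2R=H+20N+37$. Take $m=2N+2$, $x_0=o_0+(0,H)$, and the following attackers.

| Attacker | Initial position | Speed ratio | Weight |
|---|---|---|---|
| $A_{2j+1}$, $0\le j\le N$ | $o_j$ | $H^{-2}$ | $H^{-1}$ |
| $A_{2j}$, $j\in[N]$ | $(0,15+\delta_j)$ | $6/H$ | $\vartheta_j=\delta_j/(15+\delta_j)$ |
| $A_m$ | $-Ro_N/17$ | $1/2$ | $9/4$ |

The defender shuttles between two points. On each trip, one attacker chooses between approaching the target and causing a slightly longer detour.

We replace $h$ by $\tilde h=h+4\ge\|\cdot\|^2$, which shifts $V$ by a known constant. Constants in $O(\cdot)$ depend only on $\kappa$.

*Step 1: a limit problem.* Let $B_j$ be the ball of radius $6$ about $x_{2j}$. For $u_j\in B_j$, let $10+s_j$ be the mean of the distances from $u_j$ to $(\pm8,15)$. Then $-2\le s_j\le\delta_j$. Define
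$$F(u_1,\dots,u_N)=\sum\nolimits_j\vartheta_j\tilde h(u_j)+\Big(10-\sum\nolimits_js_j\Big)^2 .$$
We claim that $|V-\min F|=O(N^3/H)$.

Given the $u_j$, set $p_{2j+1}=o_j$, $p_{2j}=u_j$, and $p_m=-\frac23(10-\sum_js_j)\,o_N/17$. The first $m-1$ constraints hold because $T_i\ge H$, and the last holds with equality. The cost is $F+O(N/H)$.

Conversely, a feasible plan has $T_{m-1}\le H+18N+36NT_{m-1}/H$ by the triangle inequality, so $T_{m-1}\le H+O(N)$. Thus $p_{2j+1}$ is within $O(1/H)$ of $o_j$, and $p_{2j}$ is within $O(N/H)$ of some $u_j\in B_j$. It follows that
$$T_{m-1}=H+20N+2\sum\nolimits_js_j+O(N^2/H).$$
The last constraint implies $2(R-\|p_m\|)\le T_{m-1}+\|p_{m-1}\|+\|p_m\|$. Hence
$$\tfrac32\|p_m\|\ge10-\sum\nolimits_js_j-O(N^2/H),$$
and the cost is at least $F-O(N^3/H)$. This proves the claim. The same estimates give $\|p_i\|>2$ for all $i$ once $H/N^2$ is large.

*Step 2: one trip.* Drop the index $j$. Write $u=(\xi,15+v,z)$ and $g=36-\xi^2-(v-\delta)^2-\|z\|^2\ge0$. The mean squared distance from $u$ to $(\pm8,15)$ can be written in three ways:
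$$64+\xi^2+v^2+\|z\|^2=(10+s)^2+\frac{64\xi^2}{(10+s)^2}=100+2\delta v-\delta^2-g.\tag{10}$$
Using (10) to eliminate $v$ from $\tilde h(u)$ gives
$$\vartheta\tilde h(u)=C+20s+s^2+P,\qquad P=\frac{64\xi^2}{(10+s)^2}+(1-\vartheta)g+\vartheta(\kappa-1)\|z\|^2,$$
where $C=\vartheta(261+15\delta)$. Therefore
$$F=100+\sum\nolimits_jC_j+\Big(\sum\nolimits_js_j\Big)^2+\sum\nolimits_j(s_j^2+P_j).\tag{11}$$

Let $W=g+\xi^2+\|z\|^2\in[0,36]$. Then $|v-\delta|=\sqrt{36-W}\ge6-W/6$. From (10) and $8\le10+s\le10+\delta$ we get
$$(20+\delta)|s|\ge12\delta-\delta W/3-\delta^2-g-\xi^2 .$$
Since $(20+\delta)e=12\delta+\frac35\delta^2$, it follows that
$$2e(e-|s|)\le\tfrac3{25}\delta^3+\tfrac3{25}\delta(g+\xi^2)+\tfrac1{50}\delta^2\|z\|^2\le\delta^3+P .$$
The last step uses $\delta\le1/100$ and, when $z$ is present, $\vartheta(\kappa-1)\ge\delta^2/16$. Equivalently,
$$s^2+P\ge e^2+(|s|-e)^2-\delta^3.\tag{12}$$

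*Step 3: the gap.* Let $F_0=100+\sum_j(C_j+e_j^2)$ and $\tau=\alpha^2/(100N)$. Note that $\sum_j\delta_j^3\le(\alpha k)^3\le\tau$.

Suppose that no partition exists. Choose signs $\chi_j$ with $s_j=\chi_j|s_j|$. Then
$$\tfrac35\alpha\le\Big|\sum\nolimits_j\chi_je_j\Big|\le\Big|\sum\nolimits_js_j\Big|+\sum\nolimits_j\big||s_j|-e_j\big| .$$
By the Cauchy–Schwarz inequality, the squares of the $N+1$ terms on the right sum to at least $9\alpha^2/(25(N+1))\ge18\tau$. So $F\ge F_0+17\tau$ by (11) and (12).

Suppose instead that $\sum_j\chi_jk_j=0$. Take $u_j=(0,15+\delta_j+6\chi_j,0)$. Then $P_j=0$ and $(10+s_j)^2=(10+\chi_je_j)^2+\frac{16}{25}\delta_j^2$, so $0\le s_j-\chi_je_j\le\delta_j^2/20$. By (11), $F\le F_0+(\alpha k)^3\le F_0+\tau$.

Finally, choose $H$ of order $N^3/\tau$, large enough that $|V-\min F|\le\tau$. All data have polynomial length, and computing $V$ to within $\tau$ decides the instance. $\blacksquare$

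**Remark 3.** The hardness is of the weak kind, since the reduction uses exponentially small speed ratios and tolerances. It does not exclude algorithms whose running time is polynomial in $1/\varepsilon$ and in the magnitudes of the data.

## V. Numerical Examples

Both examples have $n=3$, $m=2$, $\omega=(0,0,1)$, and $\theta=(0,1)$, and can be checked by hand. By continuity, the inequality $V<V_\Pi$ found in each persists for small $\theta_1>0$.

**Example 1 (the winner changes).** Let $h=\|\pi p\|^2-4$, $\nu_1=\nu_2=1/2$, and
$$x_0=(-4,-9,0),\qquad x_1=(-1,-6,0),\qquad x_2=(8,-3,0).$$
Consider the plan
$$p_1=(2,-6,-\sqrt3),\qquad p_2=(2,0,\sqrt3).$$
Here $L_1=L_2=\sqrt{48}$ and both constraints are active. Equation (4) holds with $\lambda_1=\lambda_2=\sqrt{48}/3$, that is, with $(a_1,a_2,b_1,b_2)=\frac13(4,2,2,1)$. This gives
$$M=\frac13\begin{bmatrix}1&1\\1&1\end{bmatrix}\succeq0 .$$
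So $V=h(p_2)=0$, and the state is nondegenerate. By the proof of Theorem 3, $A_2$ reaches $p_2\in\mathcal T$ whatever the defender does.

By Lemma 2, any minimizer $\mathbf p'$ has $p_1'+p_2'=p_1+p_2$ and $\pi p_2'=\pi p_2$. The only such plan in $\Pi$ is $(\pi p_1,\pi p_2)$. It violates the second constraint, because $\sqrt{45}+6<2\sqrt{45}$. Hence $V<V_\Pi$.

In the planar game, Theorem 3 now shows that sequential parallel pursuit captures $A_2$ with $h\ge\gamma>0$. It captures $A_1$ in its Apollonius disk, which has center $(0,-5)$ and radius $2\sqrt2$ and misses $\mathcal T$. An attacker could stop anywhere on its path and be captured there, so neither ever touches $\mathcal T$. The defender thus wins from this state in the plane and loses from it in space.

**Example 2 (a ball).** The effect remains when height is penalized. Let $h=\|p\|^2-4$, $\nu_1=1/2$, $\nu_2=1/\sqrt3$, and
$$x_0=(-24,-12,0),\qquad x_1=(-21,-9,0),\qquad x_2=(-24,-8,0).$$
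The plan $p_1=(-18,-9,-\sqrt3)$, $p_2=(-18,-3,\sqrt3)$ has $L_1=L_2=\sqrt{48}$ and both constraints active. It satisfies (4) with $(a_1,a_2,b_1,b_2)=(16,6,8,4)$. All four entries of $M$ equal $4$, so $V=332$.

By Lemma 2, any minimizer has the form $p'_{1,2}=(-18,-6,0)\pm u$, with $L_1'=L_2'$ and both constraints active. These conditions give $u_1+u_2=-3$, $\|u\|^2=12$, and $3u_1+u_2=-3$. Hence $u=(0,-3,\pm\sqrt3)$. There are exactly two minimizers, and neither is planar.

## VI. Conclusion

A planar model can understate what cooperative attackers achieve, even when all agents start in a plane of symmetry. For the targets of Assumption 1, admitting the missing dimension makes the capture-point program convex, whereas its planar version is NP-hard already for a disk. For cylinders, the convex program also gives the Value of the game against a defender that observes velocities.

For $c>0$, our results concern (P) and the guarantee it gives the attackers, and we do not claim a matching defender strategy. We have also not determined the Value of the confined game when $V<V_\Pi$, or how large the gain from leaving the plane can be.
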